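# Refining Graph Kernels: A Composition Law for the Local Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each iteration of the Weisfeiler–Lehman (WL) graph kernel splits its features into finer ones, and experiments suggest that this raises the local Rademacher complexity (LRC). We ask whether a refinement can lower the LRC instead, and by how much. It can lower it by a power of the sample size $n$, even when the features are binary and no graph changes its norm. The loss obeys a simple law. If $\psi$ and $\psi'$ are the spectral LRC curves before and after the refinement, then $\psi\le 2\beta\,\psi'\circ\psi'$, where $\beta\ge1$ measures the correlation among the parts of one feature. A stronger form of this law is optimal up to constants, for every spectrum and every radius, on WL kernels with any fixed bound $\beta>1$. For such $\beta$, the effective dimension can fall to its square root, the critical radius can fall from $n^{-1/2}$ to $n^{-2/3}$, and the eigenvalue decay exponent can rise from $\alpha-1+1/\alpha$ to $\alpha$. None of these changes can be exceeded. For the WL optimal assignment kernel, the square root is replaced by a logarithm.**

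***Index Terms*—Effective dimension, expressiveness, graph kernels, local Rademacher complexity (LRC), Weisfeiler–Lehman refinement.**

## I. Introduction

Graph kernels usually represent a graph by counting its substructures, and a depth parameter decides how finely the substructures are told apart. In the Weisfeiler–Lehman (WL) subtree kernel [1], every feature of depth $\eta$ is the sum of several features of depth $\eta+1$. A deeper representation therefore separates at least as many graphs, and its Gram matrix has at least the same rank.

Generalization depends on a more delicate quantity than the rank, the local Rademacher complexity (LRC), which is determined up to constants by the Gram spectrum [2], [3]. Oneto *et al.* [4] proposed it as a measure of the expressiveness of graph kernels, because structural features are too dependent for their number to be informative. They expected the complexity to grow with the depth. For the WL kernel they observed this growth on six data sets, using a summary of the LRC curve called the Rademacher complexity ratio (RCR). This leaves open what a refinement actually guarantees about the curve.

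Later work addressed other quantities. Franks *et al.* [5] related the distinguishing power of WL features to the margin and the VC dimension. Liu *et al.* [6] proved that the normalized entries of the WL optimal assignment kernel [7] decrease with the depth, while those of the subtree kernel need not. Entrywise comparisons, however, control the spectrum poorly. Among finite exponents, they order the Schatten norms only for even integers [8], and the von Neumann entropy of an ensemble can grow while all its overlaps grow [9]. These facts suggest that exact monotonicity may fail. To our knowledge, neither the size of the failure under refinement nor any limit on it has been established.

In this paper, we prove that the coarse LRC curve is bounded by the fine curve composed with itself. We then determine, up to constants, the largest coarse complexity compatible with any given fine curve. We also exhibit graphs on which the spectral LRC of the normalized WL kernel decreases at every iteration, and we explain why the RCR does not detect this.

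Section II fixes the framework. Section III states the composition law and its consequences. Section IV connects it to graph kernels. Section V gives the matching examples, the analysis of the RCR, and the law for the optimal assignment kernel. Section VI concludes. The longer proofs are in the Appendix.

## II. Learning Framework

Let $\Phi$ be the matrix whose $n$ rows are the feature vectors of the sample, and let $Q=\Phi\Phi^T\neq0$. Its eigenvalues are $\lambda_1(Q)\ge\lambda_2(Q)\ge\cdots$, with $\lambda_i=0$ for $i>n$. Up to rescaling, the LRC in [4, Lemmas 8 and 9] is

$$
R_Q(r)=\frac1n\,\mathbb E_{\sigma}\sup\big\{\sigma^T\Phi W:\ \|W\|\le1,\ \|\Phi W\|^2\le r\big\},
$$

where $\sigma$ is uniform on $\{\pm1\}^n$. We define the *spectral tail*, the *LRC curve*, and the *effective dimension* by

$$
\tau_k(Q)=\sum_{i>k}\lambda_i,\qquad \psi_Q(r)=\sum_i\min[r,\lambda_i],\qquad d_Q(r)=\frac{\psi_Q(r)}r .
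$$

The same notation applies to any finite nonincreasing positive sequence $\mu$ in place of the spectrum. The following equivalence is standard.

*Lemma 1 [2], [3]: For every $r>0$,*

$$
\sqrt{\psi_Q(r)/2}\le nR_Q(r)\le\sqrt{2\psi_Q(r)} .
$$

Indeed, the set of admissible vectors $\Phi W$ contains an ellipsoid with squared semiaxes $\min[r,\lambda_i]$, and it lies in $\sqrt2$ times that ellipsoid. The bounds follow from Jensen's inequality and from the Khinchin–Kahane inequality $\mathbb E\|Z\|\ge(\mathbb E\|Z\|^2/2)^{1/2}$ for Rademacher sums $Z$ [10].

The function $\psi_Q$ is concave and nondecreasing, vanishes at $0$, and is at least $\min[r,\operatorname{tr}Q]$. Moreover,

$$
\psi_Q(r)=\min_{k\ge0}\,\{kr+\tau_k(Q)\},\qquad \tau_k(Q)=\sup_{r>0}\,\{\psi_Q(r)-kr\}, \tag{1}
$$

and the minimum is attained at $k=\#\{i:\lambda_i>r\}$. We also recall that $\tau_k(Q)$ is the minimum of $\|(I-P)\Phi\|_F^2$ over orthogonal projectors $P$ of rank at most $k$.

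The *critical radius* $r^*(Q)$ is the positive solution of $nr=\sqrt{\psi_Q(nr)}$. Up to constants, it is the fixed point of $r\mapsto R_Q(nr)$, which governs the generalization bounds of [2].

## III. Expressiveness of Refined Kernels

We say that $\Phi'$ *refines* $\Phi$ if the columns of $\Phi'$ can be indexed as $\phi_{c,\ell}$ so that the columns of $\Phi$ are

$$
\phi_c=\sum_\ell\phi_{c,\ell}.
$$

The vectors $\phi_{c,\ell}\in\mathbb R^n$ are the *parts* of feature $c$, and we write $Q'=\Phi'\Phi'^T$. The *redundancy* of the refinement is the least $\beta$ such that

$$
\Big\|\sum_\ell t_\ell\,\phi_{c,\ell}\Big\|^2\le\beta\sum_\ell t_\ell^2\,\|\phi_{c,\ell}\|^2\qquad\text{for all }c\text{ and all real }t_\ell. \tag{2}
$$

Equivalently, $\beta$ is the largest eigenvalue of a cosine matrix of the nonzero parts of one feature. Nothing is assumed about parts of different features, or about the number of parts.

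We always have $\beta\ge1$ and $\operatorname{tr}Q\le\beta\operatorname{tr}Q'$. If at most $\nu$ parts of any feature are nonzero on any one example, the Cauchy–Schwarz inequality gives $\beta\le\nu$. For nonnegative features, $\beta=1$ holds exactly when the parts of each feature have disjoint supports, that is, when $Q$ and $Q'$ have the same diagonal.

Our main result is expressed through the *envelope*

$$
\Psi_{Q'}(r)=\min_{k\ge0}\big\{kr+\psi_{Q'}(\tau_k(Q'))\big\}.
$$

*Theorem 2: For every refinement with redundancy $\beta$ and every integer $k\ge0$,*

$$
\tau_k(Q)\le2\beta\sum_i\min\big[\lambda_i(Q'),\,\tau_k(Q')\big]. \tag{3}
$$

*Consequently, for every $r>0$,*

$$
\psi_Q(r)\le2\beta\,\Psi_{Q'}(r)\le2\beta\,\psi_{Q'}\big(\psi_{Q'}(r)\big). \tag{4}
$$

See Appendix A for the proof.

The factor $\beta$ accounts for a trivial effect. Cutting every part into $b$ equal pieces leaves $Q$ unchanged, divides $Q'$ by $b$, and multiplies $\beta$ by $b$. Both sides of (3) are invariant under this operation. The composition in (4) describes the loss that remains once this effect is set aside.

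*Corollary 3: Every refinement with redundancy $\beta$ has the following properties.*

1) *For every $r>0$,*

$$
d_Q(r)\le2\beta\max\big[d_{Q'}(r),\,d_{Q'}(r)^2\big],\qquad R_Q(r)\le3\sqrt\beta\,n^{1/4}R_{Q'}(r).
$$

2) *If $nr^*(Q')\ge1$, then $nr^*(Q)\le3\sqrt\beta\,\big(nr^*(Q')\big)^{3/2}$.*

3) *If $\alpha>1$ and $\lambda_i(Q')\le A\,i^{-\alpha}$ for all $i$, then $\lambda_i(Q)\le C_\alpha\,\beta A\,i^{-(\alpha-1+1/\alpha)}$ for all $i$.*

See Appendix B for the proof.

## IV. Graph Kernels

The WL procedure first colors each vertex by its label. At each iteration, the new color of a vertex records its old color and the multiset of colors of its neighbors. Let $\Phi_\eta$ contain the color counts of the $n$ graphs after $\eta$ iterations, and put

$$
Q_\eta=\Phi_\eta\Phi_\eta^T,\qquad \bar Q_\eta=\frac1{\eta+1}\sum_{j=0}^{\eta}Q_j .
$$

The subtree kernel of [1] has Gram matrix $(\eta+1)\bar Q_\eta$. This matrix grows simply because terms are added, so depths must be compared after a normalization, as in [4].

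For $\eta<\eta'$, the matrix $\Phi_{\eta'}$ refines $\Phi_\eta$. The averaged kernels also form a refinement. To see this, write $\bar Q_\eta=\int_0^1Q_{\lfloor t(\eta+1)\rfloor}\,dt$ and cut $[0,1)$ into intervals on which both $\lfloor t(\eta+1)\rfloor$ and $\lfloor t(\eta'+1)\rfloor$ are constant. Then concatenate the corresponding feature matrices, weighted by the square roots of the interval lengths.

Theorem 2 thus applies to $(Q_\eta,Q_{\eta'})$ and to $(\bar Q_\eta,\bar Q_{\eta'})$. In both cases $\beta$ is at most the largest number of equally labeled vertices in one graph, whatever the sample size and the depths.

We call $(Q,Q')$ a *WL pair* if, for some sample of labeled graphs and some $\kappa>0$, we have $Q=\kappa Q_0$ and $Q'=\kappa Q_\eta$ for all $\eta\ge1$.

*Lemma 4: Every refinement with nonnegative rational entries gives a WL pair with the same redundancy.*

*Proof:* Clear the denominators, and suppose that each feature has at most $m$ parts. For $1\le\ell\le m$, let $T_{c,\ell}$ be an $\ell$-regular bipartite graph on $2m$ vertices, all labeled $c$. Represent example $x$ by the disjoint union of $\phi_{c,\ell}(x)$ copies of each $T_{c,\ell}$. The initial color of a vertex is $c$, and each later color corresponds to the pair $(c,\ell)$. Hence $\Phi_0=2m\Phi$, and $\Phi_\eta=2m\Phi'$ for $\eta\ge1$. ∎

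In this construction $Q\preceq mQ'$, so $Q'/2\preceq\kappa\bar Q_\eta\preceq2Q'$ for all $\eta\ge m$. Examples for WL pairs therefore carry over to the averaged subtree kernel, up to a factor of two.

## V. Tightness Results

### A. Prescribed Spectra

The examples of this subsection are assembled from one block.

*Lemma 5: Let $m$ divide $N$, let $r>0$, and let $0<\delta\le1$. There is a nonnegative rational refinement on $N$ examples, with $\beta\le(1+\delta)^2$, such that $Q$ and $Q'$ have constant diagonals and*

$$
Q\succeq rI,\qquad \lambda_1(Q')\le\frac{18\,rN}{\delta^2m},\qquad \lambda_{m+1}(Q')\le\frac{2r}m .
$$

See Appendix C for the proof. With this block we show that the envelope is the right answer for every fine spectrum.

*Theorem 6: Let $\mu$ be a finite nonincreasing positive sequence, let $r>0$, and let $0<\delta\le1$. There is a WL pair with $\beta\le(1+\delta)^2$ such that*

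$$
\psi_\mu(s)\le\psi_{Q'}(s)\le\frac{80}{\delta^2}\,\psi_\mu(s)\quad\text{for all }s>0,\qquad\qquad \psi_Q(r)\ge\frac14\Psi_\mu(r).
$$

*Conversely, if a refinement satisfies $\psi_{Q'}\le C\psi_\mu$ for a positive integer $C$, then $\psi_Q\le2\beta C^2\,\Psi_\mu$.*

See Appendix D for the proof. The three exponents of Corollary 3 are also optimal.

*Corollary 7: Fix $0<\delta\le1$. For each of the following statements, there are WL pairs with $\beta\le(1+\delta)^2$ and arbitrarily large $n$ that satisfy it.*

1) *For some $r$, we have $d_Q(r)=n$ and $d_{Q'}(r)\le3\sqrt n$.*

2) *All diagonal entries are at most $1$, while $r^*(Q)\ge\frac\delta9\,n^{-1/2}$ and $r^*(Q')\le2n^{-2/3}$.*

3) *For a given $\alpha>1$, we have $\lambda_i(Q')\le C_{\alpha,\delta}\,i^{-\alpha}$ for all $i$, and $\lambda_i(Q)\ge(2i)^{-(\alpha-1+1/\alpha)}$ for all $i\le n/2$.*

See Appendix E for the proof. In all these examples, the refinement changes the norm of each graph by a factor of at most $1+\delta$. This is because each split block has constant diagonals and satisfies $\operatorname{tr}Q'\le\operatorname{tr}Q\le\beta\operatorname{tr}Q'$.

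### B. Norm-Preserving Iterations

One might still expect monotonicity when the features are binary and the norms are preserved exactly. An iteration then only partitions the set of graphs that contain each feature. The next result shows that the loss remains polynomial.

*Theorem 8: Let $q\ge5$ be prime and $n=q^2$. There are $n$ labeled graphs and a radius $r$ with the following properties.*

1) *All nonzero WL counts, at all depths, are equal. All the matrices $Q_\eta$ have the same constant diagonal, so $\beta=1$.*

2) *We have $d_{Q_0}(r)=n$ and $d_{Q_1}(r)\le4n^{3/4}$.*

3) *The sequence $d_{\bar Q_\eta}(r)$ is strictly decreasing in $\eta$, and*

$$
\frac n{\eta+1}\le d_{\bar Q_\eta}(r)\le\frac n{\eta+1}+4n^{3/4}.
$$

See Appendix F for the proof. The parts are lines of an affine plane with one point removed. The same sets serve as disjoint recovery sets in orthogonal Latin square codes [11].

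By Lemma 1, the LRC itself falls by a factor of order $\min[\sqrt{\eta+1},\,n^{1/8}]$. Cosine normalization divides all the matrices $\bar Q_\eta$ by one constant, so it does not remove the effect.

Division by $\lambda_1-2\lambda_n/n$, the normalization of [4], does not remove it either. Add $M$ isolated vertices with a new label to every graph. This changes only the top eigenvalue, which already exceeds $r$, and the ratios of the normalizers at different depths tend to $1$ as $M\to\infty$.

### C. The Rademacher Complexity Ratio

The RCR of [4] divides the area under the local bound by the global bound:

$$
\mathrm{RCR}(Q)=\int_0^1\sqrt{\psi_Q(nr)/\operatorname{tr}Q}\;dr .
$$

It turns out to be essentially an entrywise statistic.

*Lemma 9: If $\lambda_1(Q)\le n$, then*

$$
\frac{\|Q\|_F^2}{4n\operatorname{tr}Q}\le1-\mathrm{RCR}(Q)\le\frac{\|Q\|_F^2}{3n\operatorname{tr}Q}.
$$

See Appendix G for the proof. Under cosine normalization, $1-\mathrm{RCR}$ thus lies between one quarter and one third of the mean squared similarity. The RCR rises whenever that mean falls by more than a factor of $4/3$, whatever happens to the small eigenvalues.

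For the graphs of Theorem 8, the spectra in Appendix F give $\|Q_1\|_F/\|Q_0\|_F\to0$ as $q\to\infty$. Hence $\|\bar Q_\eta\|_F\le(\frac12+o(1))\|Q_0\|_F$ for all $\eta\ge1$. For large $q$, the RCR therefore ranks every positive depth above depth $0$, although $d_{\bar Q_\eta}(r)$ decreases at every iteration.

### D. The Optimal Assignment Kernel

The optimal assignment kernel [7] replaces the product of two color counts by their minimum. At each depth its diagonal is the number of vertices, so it preserves norms on every sample. Its entries decrease with the depth. Nevertheless, it obeys a much weaker law than (4).

*Theorem 10: Let $Q$ and $Q'$ be optimal assignment Gram matrices at depths $\eta<\eta'$, either both taken at a single depth or both averaged. For all $k\ge0$ and $r>0$,*

$$
\tau_{2^k}(Q)\le(k+1)\,\tau_k(Q'),\qquad d_Q(r)\le2^{\,d_{Q'}(r)+1}.
$$

*For every $k\ge1$, there are $2^k$ graphs and a radius $r$ for which the single-depth matrices at depths $0$ and $1$ satisfy $d_Q(r)=2^k$ and $d_{Q'}(r)\le k+1$.*

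See Appendix H for the proof. In particular, Theorem 2 cannot be deduced from equal diagonals and entrywise monotonicity.

## VI. Conclusion

Refining the features of a graph kernel can lower its LRC by a power of the sample size. For count features, the composition law limits this loss, and its envelope form is optimal up to constants for every spectrum and every fixed bound $\beta>1$. For the optimal assignment kernel, the effective dimension can fall to its logarithm and no further.

These are worst-case statements. Our examples use disconnected graphs and large alphabets, and they do not contradict the measurements in [4]. One boundary case remains open. For nonnegative features with $\beta$ exactly $1$, our results place the best exponent $\gamma$ in $d_Q\le C\max[1,d_{Q'}]^\gamma$ in the interval $[4/3,2]$, and we do not know its value.

## Appendix: Proofs

### A. Proof of Theorem 2

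*Proof:* We may assume $k<n$ and discard zero parts. Fix $0\le j\le k$, and let $P_j\preceq P_k$ be the projectors on the first $j$ and the first $k$ eigenvectors of $Q'$. Then

$$
\sum_{c,\ell}\|(I-P_i)\phi_{c,\ell}\|^2=\tau_i(Q'),\qquad i\in\{j,k\}. \tag{5}
$$

Fix a feature $c$ with $(I-P_k)\phi_c\ne0$, and let $z$ be the unit vector in that direction. Put

$$
u_\ell=\frac{\phi_{c,\ell}}{\|\phi_{c,\ell}\|},\qquad A_\ell=\langle z,u_\ell\rangle^2,\qquad D_\ell=\|P_ju_\ell\|^2,\qquad w_\ell=jA_\ell+1-D_\ell .
$$

Condition (2) is equivalent to $\sum_\ell u_\ell u_\ell^T\preceq\beta I$. Therefore $\sum_\ell A_\ell\le\beta$ and $\sum_\ell D_\ell\le\beta j$.

Since $P_jz=0$, we have $A_\ell+D_\ell\le1$, and so $w_\ell\ge(j+1)A_\ell\ge0$. Also $1-w_\ell\le D_\ell$. Hence, whenever $A_\ell>0$,

$$
\frac{A_\ell}{w_\ell}=A_\ell+\frac{A_\ell}{w_\ell}(1-w_\ell)\le A_\ell+\frac{D_\ell}{j+1}.
$$

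These ratios sum to at most $2\beta$. By the Cauchy–Schwarz inequality over the indices with $A_\ell>0$,

$$
\begin{aligned}
\|(I-P_k)\phi_c\|^2&=\Big(\sum_\ell\|\phi_{c,\ell}\|\,\langle z,u_\ell\rangle\Big)^2\le2\beta\sum_\ell w_\ell\|\phi_{c,\ell}\|^2\\
&=2\beta\sum_\ell\Big(j\,\langle z,\phi_{c,\ell}\rangle^2+\|(I-P_j)\phi_{c,\ell}\|^2\Big)\\
&\le2\beta\sum_\ell\Big(j\,\|(I-P_k)\phi_{c,\ell}\|^2+\|(I-P_j)\phi_{c,\ell}\|^2\Big).
\end{aligned}
$$

The last step uses $P_kz=0$. The final bound also holds when $(I-P_k)\phi_c=0$. Summing over $c$ and using (5), we obtain

$$
\tau_k(Q)\le\|(I-P_k)\Phi\|_F^2\le2\beta\big(j\,\tau_k(Q')+\tau_j(Q')\big).
$$

Choose $j=\#\{i:\lambda_i(Q')>\tau_k(Q')\}$. This is at most $k$, because $\lambda_{k+1}(Q')\le\tau_k(Q')$. By (1), the right-hand side becomes $2\beta\,\psi_{Q'}(\tau_k(Q'))$, which proves (3). The first inequality of (4) follows from (1) and (3).

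For the second inequality, suppose first that $\psi_{Q'}(r)\ge\lambda_1(Q')$. Then $\psi_{Q'}(\psi_{Q'}(r))=\operatorname{tr}Q'$, which is the term $k=0$ in the definition of $\Psi_{Q'}(r)$. Otherwise, write $\psi_{Q'}(r)=kr+\tau_k(Q')$. The slope of $\psi_{Q'}$ is at least $1$ on $(0,\lambda_1(Q'))$, so

$$
\psi_{Q'}(\psi_{Q'}(r))\ge kr+\psi_{Q'}(\tau_k(Q'))\ge\Psi_{Q'}(r).\qquad∎
$$

### B. Proof of Corollary 3

*Proof:* By concavity and monotonicity, $\psi_{Q'}(ts)\le\max[1,t]\,\psi_{Q'}(s)$ for all $s,t>0$.

1) Write $d=d_Q(r)$ and $d'=d_{Q'}(r)$. Applying this inequality to (4) with $s=r$ and $t=d'$ gives the first claim. Since $d\le n$,

$$
d/d'\le\min\big[2\beta\max[1,d'],\ n/d'\big]\le2\beta\sqrt n .
$$

Lemma 1 gives $R_Q(r)\le2\sqrt{d/d'}\,R_{Q'}(r)$, and the second claim follows.

2) Let $\rho=nr^*(Q)$ and $\rho'=nr^*(Q')\ge1$. By (1), there is a $k$ with $k\rho'+\tau_k(Q')=\rho'^2$. Thus $k\le\rho'$, and (3) gives

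$$
\tau_k(Q)\le2\beta\,\psi_{Q'}(\rho'^2)\le2\beta\rho'^3 .
$$

Since $\rho^2\le k\rho+\tau_k(Q)$, we get $\rho\le k+\sqrt{\tau_k(Q)}\le3\sqrt\beta\,\rho'^{3/2}$.

3) By homogeneity, take $A=1$. Comparison with integrals gives $\tau_k(Q')\le C_\alpha k^{1-\alpha}$ for $k\ge1$, and $\psi_{Q'}(s)\le C_\alpha s^{1-1/\alpha}$. By (3), with a new constant,

$$
\tau_k(Q)\le C_\alpha\,\beta\,k^{-(\alpha-1)^2/\alpha}.
$$

For $i\ge2$ and $k=\lfloor i/2\rfloor$, we have $\lambda_i(Q)\le\tau_k(Q)/k$, and $1+(\alpha-1)^2/\alpha=\alpha-1+1/\alpha$. For $i=1$, use $\lambda_1(Q)\le\beta\operatorname{tr}Q'$. ∎

### C. Proof of Lemma 5

*Proof:* Partition the examples into $m$ groups of size $N/m$, with indicator vectors $f_1,\dots,f_m$. Let $e_1,\dots,e_N$ be the standard basis and $J$ the all-ones matrix. Choose positive rationals $a,b$ with

$$
r\le a^2m^2\le2r,\qquad \theta:=\frac{am}{b\sqrt N}\in[\delta/2,\delta].
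$$

For $c\le N$ and $\ell\le m$, set $\phi_{c,\ell}=ae_c+bf_\ell$. Each part has norm at least $b\sqrt{N/m}$, and

$$
\Big\|\sum_\ell t_\ell\phi_{c,\ell}\Big\|\le\big(a\sqrt m+b\sqrt{N/m}\big)\|t\|=(1+\theta)\,b\sqrt{N/m}\,\|t\|.
$$

Hence $\beta\le(1+\delta)^2$. Direct computation gives

$$
Q=(amI+bJ)^2,\qquad Q'=a^2mI+2abJ+b^2N\sum_\ell f_\ell f_\ell^T .
$$

Both diagonals are constant, and $Q\succeq a^2m^2I\succeq rI$. The matrix $Q'-a^2mI$ has rank at most $m$, so $\lambda_{m+1}(Q')\le a^2m\le2r/m$. Finally, $Q'$ is nonnegative with constant row sums, so

$$
\lambda_1(Q')=\frac{(am+bN)^2}m\le\frac{2r}m\Big(1+\frac{2\sqrt N}\delta\Big)^2\le\frac{18\,rN}{\delta^2m}.\qquad∎
$$

### D. Proof of Theorem 6

*Proof:* We use direct sums of refinements, on disjoint sets of examples and features. Their LRC curves add, and their redundancy is the largest redundancy of a summand. Lemma 4 turns each construction into a WL pair.

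Start with an unsplit diagonal block whose entries are positive rationals with squares in $[\mu_i,2\mu_i]$. Its coarse and fine curves coincide and lie between $\psi_\mu$ and $2\psi_\mu$.

Let $K\ge0$ be the largest integer with $Kr\le\psi_\mu(\tau_K(\mu))$. Taking $k=K+1$ in the envelope gives

$$
\Psi_\mu(r)\le2(K+1)r. \tag{6}
$$

If $K=0$, then $\Psi_\mu(r)\le\min[2r,\sum_i\mu_i]\le2\psi_\mu(r)$, and the unsplit block suffices.

If $K\ge1$, put $u=\tau_K(\mu)>0$ and $m=\lceil\psi_\mu(u)/u\rceil$. We have $u\le\psi_\mu(u)\le(K+1)u$, the upper bound by (1). Therefore

$$
m\le K+1,\qquad m\le2\psi_\mu(u)/u,\qquad r/m\le u/K .
$$

Choose a multiple $N$ of $m$ in $[K,2K]$, and add the block of Lemma 5. Its coarse curve at $r$ equals $Nr\ge Kr$, which is at least $\Psi_\mu(r)/4$ by (6).

The first $m$ fine eigenvalues of this block are at most $36u/\delta^2$, and the others are at most $2u/K$. Its fine curve at $s$ is thus at most

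$$
\frac{36}{\delta^2}\,m\min[s,u]+4\min[Ks,u].
$$

By concavity and monotonicity, $m\min[s,u]\le2\psi_\mu(s)$. Next, write $\psi_\mu(s)=js+\tau_j(\mu)$. This is at least $Ks$ if $j\ge K$, and at least $u$ otherwise, so $\min[Ks,u]\le\psi_\mu(s)$. Including the unsplit block, we obtain

$$
\psi_{Q'}\le(72/\delta^2+6)\,\psi_\mu\le80\,\psi_\mu/\delta^2 .
$$

For the converse, the second identity in (1) gives $\tau_{Cj}(Q')\le C\tau_j(\mu)$ for every $j$. Hence

$$
\Psi_{Q'}(r)\le Cjr+C\psi_\mu\big(C\tau_j(\mu)\big)\le C^2\big\{jr+\psi_\mu(\tau_j(\mu))\big\}.
$$

Minimize over $j$ and apply (4). ∎

### E. Proof of Corollary 7

*Proof:* We apply Lemmas 4 and 5.

1) Take $n=N=m^2$. Then $d_Q(r)=n$ and $d_{Q'}(r)\le m+2n/m=3m$.

2) Take $n=N=m^3$ and $r=\delta^2/80$. Then $\operatorname{tr}Q'\le20rn/\delta^2=n/4$ and $\operatorname{tr}Q\le4\operatorname{tr}Q'\le n$, so both constant diagonals are at most $1$.

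At $s=\sqrt{nr}\ge r$, we have $\psi_Q(s)\ge nr=s^2$. Since $\psi_Q(s)/s^2$ is decreasing, $nr^*(Q)\ge\sqrt{nr}\ge\delta\sqrt n/9$. On the other hand, $\psi_{Q'}(s)\le ms+m^2$ for every $s$, so $nr^*(Q')\le2m$.

3) Take the direct sum, over $l=0,\dots,L$, of the blocks with

$$
N_l=2^l,\qquad m_l=2^{\lceil l(1-1/\alpha)\rceil},\qquad r_l=N_l^{-(\alpha-1+1/\alpha)} .
$$

Here $n=2^{L+1}-1$. For $i\le n/2$, some block has $i\le N_l<2i$, and so $\lambda_i(Q)\ge r_l$. This is the claimed lower bound.

Put $M_l=N_l^{1-1/\alpha}$, so that $M_l\le m_l\le2M_l$. The first $m_l$ fine eigenvalues of block $l$ are at most $18\delta^{-2}M_l^{-\alpha}$. The others, fewer than $N_l$ in number, are at most $2N_l^{-\alpha}$. Both $M_l$ and $N_l$ grow geometrically, so the total number of fine eigenvalues above $s$ is $O_{\alpha,\delta}(s^{-1/\alpha})$. This is the claimed upper bound. ∎

### F. Proof of Theorem 8

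*Proof:* Let $m=\lfloor\sqrt q\rfloor\ge2$. Index both the examples and the coarse features by $\mathbb F_q^2$. For $1\le\ell\le m$, let $B_\ell(x,y)=1$ if $x_2-\ell x_1=y_2-\ell y_1$, and let $B_\ell(x,y)=0$ otherwise. Put $S=\sum_\ell B_\ell$ and

$$
\Phi'=[\,B_1-I\mid\cdots\mid B_m-I\,],\qquad \Phi=S-mI .
$$

Part $\ell$ of feature $y$ is the line of slope $\ell$ through $y$, with $y$ removed. These parts are disjoint. Both matrices are therefore binary, with $m(q-1)$ ones in each row. The graphs of Lemma 4 then satisfy the first claim. We omit the common factor $(2m)^2$ from their Gram matrices.

We have $B_\ell^2=qB_\ell$, and $B_\ell B_{\ell'}=J$ for $\ell\ne\ell'$. Hence the matrices $B_\ell/q-J/q^2$ are mutually orthogonal projectors of rank $q-1$, all orthogonal to the constant vector. Since $Q_0=(S-mI)^2$ and $Q_1=(q-2)S+mI$, the joint spectrum is as follows.

| Multiplicity | $S$ | $Q_0$ | $Q_1$ |
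|---|---|---|---|
| $1$ | $mq$ | $m^2(q-1)^2$ | $m(q-1)^2$ |
| $m(q-1)$ | $q$ | $(q-m)^2$ | $q(q-2)+m$ |
| $(q-1)(q+1-m)$ | $0$ | $m^2$ | $m$ |

Take $r=m^2$. The eigenvalues of $Q_0$ and $Q_1$ in the first two rows are at least $r$. Since $\bar Q_\eta=(Q_0+\eta Q_1)/(\eta+1)$,

$$
d_{\bar Q_\eta}(r)=1+m(q-1)+(q-1)(q+1-m)\,\frac{m+\eta}{m(\eta+1)} .
$$

This equals $n$ at $\eta=0$, and it decreases strictly to $d_{Q_1}(r)$. It is at least $n/(\eta+1)$ and at most $n/(\eta+1)+n/m+mq$. Finally, $mq\le n/m\le2n^{3/4}$. ∎

### G. Proof of Lemma 9

*Proof:* Let $p_i=\lambda_i/\operatorname{tr}Q$ and $g_i(r)=\min[1,nr/\lambda_i]$, for the positive eigenvalues. The integrand of the RCR is $\sqrt g$, where $g=\sum_ip_ig_i$. By concavity of the square root,

$$
\frac12\sum_ip_i(1-g_i)\le1-\sqrt g\le\sum_ip_i\big(1-\sqrt{g_i}\big).
$$

Since $\lambda_i\le n$, the integrals of $1-g_i$ and $1-\sqrt{g_i}$ over $[0,1]$ are $\lambda_i/(2n)$ and $\lambda_i/(3n)$. The claim follows from $\sum_i\lambda_i^2=\|Q\|_F^2$. ∎

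### H. Proof of Theorem 10

*Proof:* At a single depth, the kernel has the binary features "color $c$ occurs at least $t$ times," for $t\ge1$. The squared feature distance between two graphs is the $\ell_1$ distance between their color histograms, and it cannot decrease with the depth. Averaging over depths preserves this monotonicity and keeps every feature two-valued. Let $F$ and $F'$ be the resulting feature matrices of $Q$ and $Q'$.

We use the following theorem of Deshpande *et al.* [12]: every real matrix $X$ has a set of at most $k$ columns such that the projector $P$ on their span satisfies

$$
\|(I-P)X\|_F^2\le(k+1)\,\tau_k(XX^T).
$$

Apply it to $F'$. The values of the selected columns partition the examples into at most $2^k$ cells. Let $\Pi$ be the projector on the vectors that are constant on each cell. Its range contains that of $P$. For any matrix $X$ with rows $X_x$,

$$
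\|(I-\Pi)X\|_F^2=\sum_{\text{cells }E}\frac1{2|E|}\sum_{x,y\in E}\|X_x-X_y\|^2 .
$$

The monotonicity of distances therefore gives

$$
\tau_{2^k}(Q)\le\|(I-\Pi)F\|_F^2\le\|(I-\Pi)F'\|_F^2\le(k+1)\,\tau_k(Q').
$$

By (1), write $d_{Q'}(r)=k+t$ with $t=\tau_k(Q')/r$. Then

$$
d_Q(r)\le2^k+(k+1)t\le2^k(1+t)\le2^{k+t+1}.
$$

For the example, index the graphs by $x=\sum_{i=0}^{k-1}2^ix_i$, with $x_i\in\{0,1\}$. Use two coarse count features, $x$ and $2^k-1-x$, with parts $2^ix_i$ and $2^i(1-x_i)$, respectively. Realize these counts as in Lemma 4.

The coarse binary features include every nontrivial threshold $\mathbf 1[x\ge t]$ and its complement, so $Q$ has rank $2^k$. Each nonzero fine binary feature is some $x_i$ or $1-x_i$, so $Q'$ has rank $k+1$. Taking $r=\lambda_{2^k}(Q)$ proves the claim. ∎
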